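# Counting ε-properly Pareto optimal solutions among random candidates with arbitrarily many independent objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto dominance stops discriminating when there are many objectives. Among $N$ independent, identically distributed candidates with $m$ independent continuous objectives, almost all are nondominated once $m$ exceeds $\log N$ by a constant factor. Wu and Yang proposed to keep only the $\epsilon$-properly Pareto optimal solutions. We determine how many distinct objective vectors this rule keeps, in expectation, when the objectives are independent and have arbitrary distributions. For $0<\epsilon<1$ and $k=\lceil1/\epsilon\rceil$, the worst case over all distributions and all numbers of objectives is $\min\{N,kN^{1-1/k}\}$, up to absolute constants. For fixed $\epsilon$, large $N$ and every $2\le m\le N$, we find the order of the logarithm of the worst case. If also $1/\epsilon$ is an integer and $\log m/\log\log N\to\infty$, we find its leading constant. The nonasymptotic upper bounds extend to objectives with bounded interactions. In the same model, for $\epsilon\ge1/2$, the retained vectors can be found with $O(N\log N)$ expected dominance tests, uniformly in $m$.

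## 1 Introduction

An a posteriori method for a multiobjective optimization problem generates candidates, removes the dominated ones and shows the rest to the decision maker. This is useful only if most candidates are removed. With many objectives Pareto dominance removes very few, which is a central difficulty of many-objective optimization [11].

The classical model of this difficulty consists of $N$ independent, identically distributed vectors with $m$ independent coordinates. For continuous coordinates and fixed $m$, the expected number of nondominated vectors is asymptotic to $(\log N)^{m-1}/(m-1)!$ [1]; see also [3]. If $m\ge(1+c)\log N$ with fixed $c>0$, almost all vectors are nondominated [7]. Jacobovic and Zuk [12] located this transition for general identically distributed coordinates, and limit laws in growing dimension were obtained in [4,10].

One remedy is to enlarge the ordering cone. Wu and Yang [16,17] built branch and bound algorithms on this idea. In [16] they use the $\epsilon$-properly Pareto optimal solutions of Wierzbicki [15]. The corresponding relation is known in evolutionary computation as $\alpha$-dominance with equal coefficients [9]. They argue that it greatly reduces the number of candidates when there are many objectives, and they support this by experiments. They give no bound on the number that remains.

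The known counting results do not provide such a bound. Baryshnikov [2] treats polyhedral cones, but for uniform samples from a polytope of fixed dimension. Hwang, Tsai and Chen [8] let the dimension grow, but for a different, nontransitive relation. Moreover, $\epsilon$-dominance is not invariant under monotone changes of the objectives, so the problem cannot be reduced to uniform coordinates. To our knowledge, no sublinear bound valid for all marginal distributions and all dimensions was known for this relation.

In this paper we prove such a bound and show that it is sharp. Let $0<\epsilon<1$ and $k=\lceil1/\epsilon\rceil$. Let $Z^*(N,m)$ be the supremum, over all distributions with $m$ independent coordinates, of the expected number of distinct $\epsilon$-properly Pareto optimal vectors in a sample of size $N$. Write $L=\log N$. Our results are as follows.

- For all $N$ and $\epsilon$,
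$$\tfrac1{30}\min\{N,kN^{1-1/k}\}\le\sup_m Z^*(N,m)\le8\min\{N,kN^{1-1/k}\}.$$
 For the value $\epsilon=0.75$ used in [16], at most $16\sqrt N$ vectors remain on average, however many objectives there are.
- For fixed $\epsilon$ and large $N$, the order of $\log Z^*(N,m)$ is $m\log(2+L/m^2)$ if $2\le m\le\sqrt L$, and $\sqrt{L\log(2+m^2/L)}$ if $\sqrt L<m\le N$. Thus $N^{o(1)}$ vectors remain whenever $m=N^{o(1)}$.
- If $M=1/\epsilon-1$ is a fixed integer and $m=\lfloor N^\beta\rfloor$ with fixed $0<\beta\le1$, then
$$Z^*(N,m)=N^{\gamma+o(1)},\qquad \gamma=\min_{j=1,2,\dots}\frac{M+\beta j(j-1)/2}{M+j}.$$
- For $\epsilon\ge1/2$, a list algorithm finds these vectors with $O(N\log N)$ expected dominance tests, uniformly in $m$ and in the marginals.

The main tool is a procedure that exchanges $O(k)$ coordinates among $k+1$ candidates, so that a modified candidate dominates an untouched one. It can be reversed from an amount of information that does not depend on $m$. Comparing probabilities through injective encodings is a familiar strategy, see for example [13]. So is the density increment used in Section 3.4, which goes back to Roth [14].

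Section 2 introduces the model. Section 3 proves the upper bounds, and Section 4 gives the matching examples.

## 2 Basics of ε-dominance and the random model

All objectives are minimized and logarithms are natural. Throughout,
$$0<\epsilon<1,\qquad M=\frac{1-\epsilon}{\epsilon},\qquad r=\lceil M\rceil,\qquad k=r+1=\lceil1/\epsilon\rceil .$$
For $y,y'\in\mathbb R^m$ put $S(y)=\sum_iy_i$ and $\Delta(y,y')=\max_i(y_i-y'_i)_+$. The ordering cone of [16] is
$$\mathcal C_\epsilon=\{v\in\mathbb R^m:(1-\epsilon)v_i+\epsilon S(v)\ge0,\ i=1,\dots,m\}.$$

**Definition 1.** The vector $y$ *$\epsilon$-dominates* $y'$, written $y\le_\epsilon y'$, if $y'-y\in\mathcal C_\epsilon\setminus\{0\}$. A member of a set of vectors is *$\epsilon$-properly Pareto optimal* if no member $\epsilon$-dominates it.

Summing the defining inequalities shows that $S\ge0$ on $\mathcal C_\epsilon$. If $v\in\mathcal C_\epsilon$ and $S(v)=0$, then all $v_i\ge0$, so $v=0$. Hence $\le_\epsilon$ is a strict partial order, $y\le_\epsilon y'$ implies $S(y)<S(y')$, and
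$$y\le_\epsilon y'\ \text{ or }\ y=y'\quad\Longleftrightarrow\quad S(y')-S(y)\ge M\Delta(y,y').\tag{2.1}$$

Vectors with equal sums never dominate one another. A nontrivial bound therefore needs an assumption on the candidates.

**Definition 2.** Let $\kappa\ge1$. A random vector $Y\in\mathbb R^m$ is *$\kappa$-regular* if it has a positive density $\psi$ with respect to a product of probability measures on $\mathbb R$, and $\psi(y)\le\kappa\psi(y')$ whenever two points $y,y'$ of the support differ in one coordinate.

The case $\kappa=1$ is exactly that of independent objectives. Their distributions may differ, have atoms or have no moments. Larger $\kappa$ allows conflicting objectives. For example, the density proportional to $\exp(-a|S(y)-m/2|)$ on $[0,1]^m$, with $a>0$, is $e^a$-regular for every $m$.

Let $Y^1,\dots,Y^N$ be independent copies of $Y$, and let $Z_N$ be the number of distinct $\epsilon$-properly Pareto optimal vectors among them. Then $Z^*(N,m)$ is the supremum of $\mathbb EZ_N$ over all $1$-regular $Y\in\mathbb R^m$. It is nondecreasing in $m$, because a constant objective does not affect (2.1).

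We remove ties as follows. Let $q_i$ be the quantile functions of the factors in Definition 2, and put $q(u)=(q_1(u_1),\dots,q_m(u_m))$. We may write $Y=q(U)$, where $U$ has density $\psi\circ q$ on $(0,1)^m$. Changing one coordinate changes this density by a factor of at most $\kappa$.

Write $u\lhd u'$ if $(S(q(u)),S(u))$ is lexicographically smaller than $(S(q(u')),S(u'))$. Ties have probability zero, and lowering a coordinate moves a point down in this order. Define
$$u\prec u'\quad\Longleftrightarrow\quad u\lhd u'\ \text{ and }\ S(q(u'))-S(q(u))\ge M\Delta(q(u),q(u')).$$
By (2.1), $Z_N$ is almost surely the number of $\prec$-minimal points among $U^1,\dots,U^N$. Therefore
$$\mathbb EZ_N=N\,\mathbb E(1-p(U))^{N-1},\qquad p(u):=\mathbb P(U\prec u).\tag{2.2}$$
We write $A_\delta=\{u:p(u)\le\delta\}$ for the set of points that are rarely dominated.

## 3 Upper bounds on the number of solutions

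### 3.1 The exchange procedure

Consider an array with rows $u^0,\dots,u^k\in(0,1)^m$ having no ties in $\lhd$. The *ranking* of two rows $u,u'$ lists the columns by decreasing $|q_i(u_i)-q_i(u'_i)|$, with smaller indices first in case of equality. Exchanging the entries of these two rows in any column leaves their ranking unchanged.

**Algorithm 1.** Let $b$ be the $\lhd$-least row, and call the other $k$ rows active. Write $z$ for the image under $q$ of the current row $b$, and $y^l=q(u^l)$ for an active row $l$.

While at least two rows are active, choose an active row $l$ and a column $i$ that maximize $g=z_i-y^l_i$. Take the least such $l$, and then the least such $i$. Apply the first applicable rule:

- **(a)** If $S(y^l)-S(z)\ge rg$, stop and return $(c,t)=(b,l)$.
- **(b)** If $i$ is not among the first $3r$ columns in the ranking of rows $b$ and $l$, exchange the entries of these rows in those $3r$ columns. Stop and return $(c,t)$, where $c=l$ and $t$ is the least active index other than $l$.
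- **(c)** Exchange the entries of rows $b$ and $l$ in column $i$, and make $l$ inactive.

If only one active row $t$ remains, return $(c,t)=(b,t)$.

**Lemma 1.** *Algorithm 1 makes at most $4r$ exchanges of two entries. Its final array $(v^0,\dots,v^k)$ satisfies $c\ne t$, $v^t=u^t$ and $v^c\prec v^t$. The initial array is determined by the final array and a label that includes $(c,t)$ and takes at most $(8k)^k$ values.*

*Proof.* There are at most $r$ passes through the loop, which gives the bound on the exchanges. An active row is unchanged until it is used in (b) or (c), so $v^t=u^t$.

At the start of each pass, row $b$ precedes every active row in $\lhd$. This holds initially. As long as it holds, $g\le0$ triggers (a). So (c) is used only when $g>0$, and it lowers an entry of row $b$, which preserves the property.

We check $v^c\prec v^t$ in the three stopping cases. In case (a) it follows from $\Delta(z,y^l)=g_+$ and $r\ge M$.

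In case (b), each exchanged column $j$ precedes $i$ in the ranking, so $|z_j-y^l_j|\ge g>0$. The choice of $i$ excludes $z_j-y^l_j\ge g$. Hence $y^l_j-z_j\ge g$ in all $3r$ columns. Let $g'\ge g$ be the least of these differences, and let $w=q(v^l)$. With $z$ taken before the exchange, every column $j$ satisfies
$$w_j\le z_j+g'\le y^t_j+2g'.$$
Since (a) failed,
$$S(w)\le S(y^l)-3rg'<S(z)+rg-3rg'\le S(y^t)-2rg'.$$
Thus $v^l\prec v^t$.

In the last case, (c) has been used $r$ times. The successive values of $g$ satisfy $g_1\ge\dots\ge g_r>0$, because $z$ decreases and the active set shrinks. At the end $\Delta(z,y^t)\le g_r$ and $S(y^t)-S(z)\ge g_1+\dots+g_r\ge rg_r$. Thus $v^b\prec v^t$.

It remains to reverse the procedure. Record $(b,t,c)$, which takes at most $(k+1)k^2$ values. Rule (b) was used exactly when $c\ne b$. It preserves the ranking of rows $b$ and $c$, so it can be undone. This recovers the array $X$ obtained after all uses of (c).

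The columns used in (c) are distinct. Indeed, after column $i$ is used, $z_i\le y^l_i$ for every row $l$ that is still active. Suppose row $l$ was used in (c) with column $i$. Immediately afterwards, $i$ had position at most $3r$ in the ranking of rows $b$ and $l$. Later uses of (c) leave row $l$ unchanged and alter row $b$ in at most $r-1$ other columns. So $i$ has position at most $4r-1$ in the ranking of these two rows of $X$.

For each of the $r$ rows other than $b$ and $t$, record this position, or record $0$ if the row was not used in (c). These data identify all the remaining exchanges. The number of labels is at most
$$(k+1)k^2(4r)^r\le\frac{k(k+1)}4(4k)^k\le(8k)^k.\qquad\square$$

We can now prove a bound that does not involve the number of objectives.

**Theorem 1.** *Let $Y\in\mathbb R^m$ be $\kappa$-regular. For all $\delta>0$ and $N\ge1$,*
$$\mathbb P(U\in A_\delta)\le8k\kappa^8\delta^{1/k},\qquad \mathbb EZ_N\le8k\kappa^8N^{1-1/k}.$$

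*Proof.* Put $a=\mathbb P(U\in A_\delta)$. Give arrays the law of $k+1$ independent copies of $U$, and apply Algorithm 1 to the arrays in $A_\delta^{k+1}$.

On the arrays with a fixed label, the resulting map is injective. On each of finitely many measurable pieces it is a permutation of the entries, so it preserves Lebesgue measure. Each exchange changes the joint density by a factor of at most $\kappa^2$. The image lies in $\{v:v^t\in A_\delta,\ v^c\prec v^t\}$, which has probability at most $a\delta$. Summing over the labels gives
$$a^{k+1}\le(8k)^k\kappa^{8r}a\delta,$$
and the first inequality follows.

Let $W$ be the minimum of $N-1$ independent uniform variables on $(0,1)$, independent of $U$, with $W=1$ if $N=1$. Then $\mathbb EW=1/N$. By the first inequality and Jensen's inequality,
$$\mathbb E(1-p(U))^{N-1}=\mathbb P(p(U)\le W)\le8k\kappa^8\,\mathbb EW^{1/k}\le8k\kappa^8N^{-1/k}.$$
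Now apply (2.2). $\square$

### 3.2 The cost of filtering

Theorem 1 also controls the work needed to find the solutions. We use a list algorithm of the kind studied for Pareto dominance in [5].

**Algorithm 2.** Process $Y^1,\dots,Y^N$ in order, starting with an empty list. Test each candidate against the list, from its oldest member to its newest. Discard the candidate as soon as a member equals or $\epsilon$-dominates it, and append it if none does. Finally, output the list members that are not $\epsilon$-dominated by a later member.

By (2.1), each test takes $O(m)$ arithmetic operations.

**Theorem 2.** *Algorithm 2 returns the distinct $\epsilon$-properly Pareto optimal vectors. If $Y$ is $\kappa$-regular, the expected number of tests is at most*
$$128k^2\kappa^{16}N\sum_{s=1}^Ns^{-2/k}.$$
*For fixed $\epsilon$ and $\kappa$, this is $O(N\log N)$ if $\epsilon\ge1/2$ and $O(N^{2-2/k})$ otherwise, uniformly in $m$.*

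*Proof.* Correctness follows from transitivity. A pair $s<t$ is tested at most twice. Again by transitivity, it is tested only if none of $Y^1,\dots,Y^{s-1}$ equals or $\epsilon$-dominates $Y^s$ or $Y^t$. Let $W$ be the minimum of $s-1$ independent uniform variables, as above. The probability of this event is at most
$$\mathbb E\big(1-\max\{p(U^s),p(U^t)\}\big)^{s-1}=\mathbb P\big(p(U^s)\le W,\ p(U^t)\le W\big)\le(8k\kappa^8)^2\,\mathbb EW^{2/k}.$$
Since $k\ge2$, we have $\mathbb EW^{2/k}\le s^{-2/k}$. Sum over the pairs. $\square$

### 3.3 Dependence on the number of objectives

When $m$ is small compared with $N$, a subdivision into boxes gives a better estimate.

**Theorem 3.** *Let $Y\in\mathbb R^m$ be $\kappa$-regular and let $N\ge2$. For every integer $j\ge0$,*
$$\mathbb EZ_N\le\kappa^{2r}\binom{m+j}{j}N^{r/(j+r)}.$$
*In particular, $\mathbb EZ_N\le\kappa^{2r}\exp\big(2\sqrt{r\log N\log(m+1)}\big)$.*

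*Proof.* The case $j=0$ is trivial. For $j\ge1$ put $\theta=\kappa^{-1}N^{-1/(j+r)}$. Partition $(0,1)^m$ into the boxes
$$Q_a=\{u:\theta^{a_i+1}<u_i\le\theta^{a_i}\text{ for all }i\},\qquad a\in\{0,1,2,\dots\}^m.$$
Fix $Q=Q_a$. The numbers $l_i=q_i(\theta^{a_i+1})$ are lower bounds for the objectives on $Q$.

For $u\in Q$, choose the $\min\{r,m\}$ indices with the largest values of $q_i(u_i)-l_i$, breaking ties by index. Let $\Psi(u)$ be obtained by multiplying these coordinates by $\theta$. Let $g$ be the largest value of $q_i(u_i)-l_i$ among the other indices, or $0$ if there are none. Then
$$q_i(\Psi(u)_i)\le l_i+g\ \text{ for all }i,\qquad S(q(\Psi(u)))\le S(q(u))-rg.$$
Consequently $\Psi(u)\prec u'$ for every $u'\in Q$ with $u\lhd u'$.

The map $\Psi$ is injective on $Q$, since the modified coordinates are exactly those that have left their intervals. It multiplies probabilities by at least $\rho=(\theta/\kappa)^r$. Hence
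$$p(u')\ge\rho\,\pi(u'),\qquad\pi(u'):=\mathbb P(U\in Q,\ U\lhd u').$$
Because $\lhd$ has no ties almost surely, $\pi(U)$ is uniform on $[0,\mathbb P(U\in Q)]$ conditionally on $U\in Q$. The contribution of $Q$ to (2.2) is therefore at most
$$N\int_0^1(1-\rho s)^{N-1}\,ds\le\frac1\rho=\kappa^{2r}N^{r/(j+r)}.$$
There are $\binom{m+j-1}{j-1}$ boxes with $S(a)<j$.

A point in any other box satisfies $u_i\le\theta^{a_i}$ for all $i$, for some $a$ with $S(a)=j$. There are $\binom{m+j-1}{j}$ such $a$. The conditional density of one coordinate, given any of the others, is at most $\kappa$. Each such $a$ thus accounts for at most $N(\kappa\theta)^j=N^{r/(j+r)}$ sample points in expectation.

Adding the two contributions proves the first bound. For the second, use $\binom{m+j}j\le(m+1)^j$ and $j=\lfloor\sqrt{r\log N/\log(m+1)}\rfloor$. $\square$

### 3.4 A refined bound for independent objectives

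In this subsection $\kappa=1$, so the law of $U$ is Lebesgue measure $\mu$. Put $L=\log N$ and $\ell=\log m$, where $2\le m\le N$. For $a>0$ define
$$\Phi_a=\min_{j=0,1,2,\dots}\frac{aL+\ell j(j-1)/2}{a+j}.$$
The number $h=\Phi_a$ satisfies $ah+\sum_{i=0}^{j-1}(h-i\ell)\le aL$ for all $j$, with equality at a minimizer. Hence $j=\lceil h/\ell\rceil$ is a minimizer, and
$$h+\frac1a\sum_{i\ge0}(h-i\ell)_+=L.\tag{3.1}$$
The sum lies between $h^2/(2\ell)$ and $h^2/(2\ell)+h$. For fixed $a$, it follows that
$$\Phi_a\asymp\sqrt{L\ell}\ge\ell,\qquad\text{and}\qquad\Phi_a\sim\sqrt{2aL\ell}\ \text{ if }\ell=o(L).\tag{3.2}$$

A *dyadic interval* will mean a set $(2^{-s-1},2^{-s}]\cap(0,1)$ with integer $s\ge0$. A *dyadic box* restricts some coordinates, called fixed, to dyadic intervals $R_i$, and leaves the others free. The next lemma shows that a large set of rarely dominated points must concentrate in some free coordinate.

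**Lemma 2.** *There are constants $C\ge2$ and $N_0$, depending only on $r$, with the following property. Let $N\ge N_0$, $m\le N$, $\delta\ge1/N$ and $K\ge1$. Let $Q$ be a dyadic box, and suppose that $B=A_\delta\cap Q$ satisfies $\mu(B)>(CKL)^r\delta$. Let $\nu=\mu(\cdot\mid B)$, with marginals $\nu_i$. Then some free coordinate $i$ and some dyadic interval $R$ satisfy*
$$\nu_i(R)\ge\max\{K|R|,\ 1/(CmL)\}.$$

*Proof.* Suppose not. We construct a random point $z$, independent of a point $x\sim\nu$, and estimate $\mathbb P(z\prec x)$ in two ways.

*Step 1: construction.* Put $T=8r$. Take $x,u\sim\nu$. For every free $i$, take $\xi_i^1,\dots,\xi_i^T\sim\nu_i$ and a uniform variable $V_i$. All of these are independent. Put $w_i=\min_{1\le s\le T}\xi_i^s$.

Call a dyadic interval $R$ bad for $i$ if $\nu_i(R)\ge K|R|$. By our supposition, each bad interval has mass less than $1/(CmL)$. The density of $\nu_i$ is at most $N$, so $(0,N^{-3}]$ has mass at most $N^{-2}$. At most $6L$ dyadic intervals are not contained in $(0,N^{-3}]$. Let $G$ be the event that no $\xi_i^s$ lies in an interval bad for $i$. For large $C$ and $N_0$,
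$$\mathbb P(G^c)\le6T/C+T/N\le1/8.$$

If $\xi_i^s$ lies in a bad interval, set $\tilde\xi_i^s=1$. Otherwise draw $\tilde\xi_i^s$ uniformly from the next lower dyadic interval, using fresh randomness. Put
$$d_i=\min\{V_i,\tilde\xi_i^1,\dots,\tilde\xi_i^T\}.$$
Each $d_i$ has density at most $1+2TK\le3TK$. On $G$ we have $d_i\le w_i$.

For free $i$ define the gain $\gamma_i=q_i(u_i)-q_i(d_i)$. Let $J$ index the $r$ largest positive gains, with smaller indices preferred in ties. If fewer than $r$ gains are positive, let $J$ index all of them. Define
$$z_i=\begin{cases}d_i,&i\in J,\\u_i-|R_i|,&i\text{ fixed},\\u_i,&\text{otherwise}.\end{cases}$$

*Step 2: $\mathbb P(z\prec x)\ge1/4$.* Let $g$ be the least gain in $J$ if $|J|=r$, and let $g=0$ otherwise. Then $z_i\le u_i$ for all $i$, and $S(q(z))\le S(q(u))-rg$. So $z\prec x$ holds provided that $u\lhd x$ and
$$q_i(z_i)-q_i(x_i)\le g\quad\text{for all }i.\tag{3.3}$$

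For fixed $i$, (3.3) holds because $z_i\le|R_i|<x_i$. For free $i$ we have $q_i(z_i)\le q_i(d_i)+g$. Moreover, fewer than $r$ gains exceed $g$. On $G$, a failure of (3.3) at $i$ therefore implies the following event $E_i$: we have $x_i<w_i$, and fewer than $r$ free indices $j\ne i$ satisfy
$$q_j(u_j)-q_j(w_j)\ge q_i(u_i)-q_i(x_i).$$

The event $E_i$ involves $x$ only through $x_i$. To compute $\sum_i\mathbb P(E_i)$, we may thus replace the free coordinates of $x$ by independent variables $\xi_i^0\sim\nu_i$. Order the free columns by decreasing $q_i(u_i)-q_i(\min_{0\le s\le T}\xi_i^s)$, breaking ties by index. Let $s_i$ be the index attaining the minimum in column $i$.

The $s_i$ are independent, uniform on $\{0,\dots,T\}$, and independent of this order. The event $E_i$ forces $s_i=0$, with fewer than $r$ nonzero $s_j$ in earlier columns. In an infinite sequence of such variables, the expected number of zeros before the $r$th nonzero term is $r/T=1/8$. Hence $\sum_i\mathbb P(E_i)\le1/8$. Since $\mathbb P(u\lhd x)=1/2$, we obtain
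$$\mathbb P(z\prec x)\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.$$

*Step 3: $z$ rarely falls in a small set.* Let $D$ be measurable with $\mu(D)\le\delta$. Let $u'$ be $u$ with its fixed coordinates shifted as in Step 1. Its density is at most $1/\mu(B)$, and $z$ is a function of $u'$ and the $d_i$. At the cost of a factor $1/\mu(B)$, we may therefore assume that $u'$ is uniform on the cube.

For a pair of points $(\zeta,v)$, consider the free columns with $q_i(v_i)\ne q_i(\zeta_i)$, ranked as in Section 3.1. Let $X(\zeta,v)$ be the length of the initial run of columns with $q_i(v_i)>q_i(\zeta_i)$. For independent uniform $\zeta,v$, the signs are independent and fair given the unordered pairs $\{\zeta_i,v_i\}$. Thus $\mathbb P(X\ge s)\le2^{-s}$ for integers $s\ge0$.

Fix a set $J_0$ of at most $r$ free indices. Put $(\zeta_i,v_i)=(d_i,u'_i)$ for $i\in J_0$, and $(\zeta_i,v_i)=(u'_i,V_i)$ otherwise, with new independent uniform $V_i$ in the fixed coordinates. This pair has density at most $(3TK)^r$.

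On the event $J=J_0$ we have $\zeta=z$, and $J_0$ is contained in the initial run. Indeed, a column $i\in J_0$ has positive difference $\gamma_i$. A free column $j$ with negative difference lies outside $J_0$, and its absolute difference is at most $\gamma_j$ because $d_j\le V_j$. By the choice of $J$, it is ranked after $i$.

A run of length $X$ has at most $(1+X)^r$ subsets of size at most $r$. Summing over $J_0$ gives
$$\mathbb P(z\in D)\le\frac{(3TK)^r}{\mu(B)}\iint\mathbf 1_D(\zeta)\,(1+X(\zeta,v))^r\,d\zeta\,dv.$$
The part of the integral with $X\le3L$ is at most $(1+3L)^r\delta$. By the Cauchy–Schwarz inequality, the rest is $O_r(2^{-3L/2})=O_r(\delta)$. Hence
$$\mathbb P(z\in D)\le C_1(KL)^r\delta/\mu(B),$$
where $C_1$ depends only on $r$.

Finally, condition on $x$ and take $D=\{\zeta:\zeta\prec x\}$. This set has measure $p(x)\le\delta$. We obtain $1/4\le C_1C^{-r}$, which is false for large $C$. $\square$

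**Theorem 4.** *Fix $\epsilon$. If $N\to\infty$, $m\le N$ and $\log m/\log\log N\to\infty$, then $\log Z^*(N,m)\le(1+o(1))\Phi_r$.*

*Proof.* Take $\delta=L/N$. By (2.2), $\mathbb EZ_N\le N\mu(A_\delta)+2$. We may assume $\mu(A_\delta)>0$ and write $\mu(A_\delta)=e^h\delta$, so that $\mathbb EZ_N\le Le^h+2$. Put
$$\eta=\log(CL),\qquad\log K_i=\frac{h-i(\ell+\eta)}r-2\eta\quad(i\ge0).$$

Start with $Q_0=(0,1)^m$. Suppose that $\mu(A_\delta\cap Q_i)\ge e^{h-i(\ell+\eta)}\delta$ and $K_i\ge1$. Then Lemma 2 applies with $K=K_i$. Fixing the coordinate that it provides gives a dyadic box $Q_{i+1}$ with
$$\mu(A_\delta\cap Q_{i+1})\ge e^{h-(i+1)(\ell+\eta)}\delta,\qquad\mu(A_\delta\mid Q_{i+1})\ge K_i\,\mu(A_\delta\mid Q_i).$$
The conditional measure starts at $e^h\delta\ge e^{h-L}$ and never exceeds $1$. Since the $K_i$ decrease, for every $j$ we get
$$L-h\ge\sum_{i\ge0}(\log K_i)_+\ge\sum_{i=0}^{j-1}\log K_i.$$
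Rearranging with $j=\lceil\Phi_r/\ell\rceil$ gives
$$h\le\Phi_r+\eta\,(j/2+2r).$$
By assumption $\eta=o(\ell)$. By (3.2), both the error term and $\log L$ are $o(\Phi_r)$. All estimates are uniform in the marginals. $\square$

## 4 Extremal examples

We now match Theorems 1, 3 and 4. All three examples have independent objectives.

**Example 1.** Let $\lambda=\min\{1,\frac{k}{2e}N^{-1/k}\}$ and $m\ge4\lambda N$. Let each objective equal $-1$ with probability $\lambda/m$, and $0$ otherwise.

Suppose that $y$ has exactly one nonzero coordinate $i$. By (2.1), a candidate that equals or $\epsilon$-dominates $y$ either is nonzero at $i$ or has at least $k$ nonzero coordinates. The probability of this is at most
$$\frac\lambda m+\frac{\lambda^k}{k!}\le\frac1{4N}+\Big(\frac{e\lambda}k\Big)^k\le\frac1{2N}.$$
A candidate has exactly one nonzero coordinate with probability $\lambda(1-\lambda/m)^{m-1}\ge\lambda/e$. Hence $\mathbb EZ_N\ge N\lambda/(2e)$.

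Since $4e^2<30$, this example and Theorem 1 prove our main result.

**Theorem 5.** *For all $0<\epsilon<1$ and $N\ge1$, with $k=\lceil1/\epsilon\rceil$,*
$$\tfrac1{30}\min\{N,kN^{1-1/k}\}\le\sup_mZ^*(N,m)\le8\min\{N,kN^{1-1/k}\}.$$

The constants are absolute, so $\epsilon$ may depend on $N$. The expected retained fraction tends to zero, uniformly over all dimensions and all independent objectives, if and only if $kN^{-1/k}\to0$. This holds for $\epsilon\ge\log\log N/\log N$. It fails for $\epsilon\le c\log\log N/\log N$ with fixed $c<1$.

**Remark.** A bound on trade-offs alone does not produce this effect. Let the objectives be independent fair $0$–$1$ variables, with $m\ge11\log N$. With probability at least $1-N^2(3/4)^m\ge1-1/N$, all candidates are distinct and Pareto optimal. All $N$ are then properly efficient in the sense of Geoffrion [6] with constant $1$.

**Example 2.** Let $m\ge2$ and $D_j=\binom{m+j-1}j$. Suppose that $j\ge1$ and $(2D_{j+1})^j\le N$, which implies $N\ge6$. Put $\theta=N^{-1/j}$, and let $\mathbb P(Y_i=-a)=(1-\theta)\theta^a$ for $a=0,1,2,\dots$.

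We have $m\theta\le D_{j+1}\theta\le1/2$. Each of the $D_j$ possible vectors with sum $-j$ therefore has probability $(1-\theta)^m/N\in[1/(2N),1/N]$. Also,
$$\mathbb P(S(Y)<-j)\le D_{j+1}\theta^{j+1}\le1/(2N).$$
A vector with sum $-j$ is counted in $Z_N$ if it occurs exactly once and no candidate has a smaller sum. Hence
$$\mathbb EZ_N\ge\frac{D_j}2\Big(1-\frac3{2N}\Big)^{N-1}\ge\frac{D_j}{15}.\tag{4.1}$$

**Theorem 6.** *Fix $\epsilon$ and put $L=\log N$. For all sufficiently large $N$ and all $2\le m\le N$,*
$$\log Z^*(N,m)\asymp\Lambda:=\begin{cases}m\log(2+L/m^2),&m\le\sqrt L,\\[2pt]\sqrt{L\log(2+m^2/L)},&m>\sqrt L,\end{cases}$$
*with constants depending only on $\epsilon$.*

*Proof.* For $a,b>0$ put $H(a,b)=\min\{a,b\}\log(1+\max\{a,b\}/\min\{a,b\})$. For positive integers, $\log\binom{a+b}a\asymp H(a,b)$. Changing either argument of $H$ by a bounded factor changes $H$ by a bounded factor.

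Put $x=L/\Lambda$. If $m\le\sqrt L$, then $x/m=t/\log(2+t)$ with $t=L/m^2\ge1$. If $m>\sqrt L$, then $m/x=\sqrt{t\log(2+t)}$ with $t=m^2/L>1$. In both cases $H(m,x)\asymp\Lambda$. Moreover $x\ge1/2$, and $\Lambda\to\infty$ uniformly in $m$. Theorem 3 with $j=\lceil x\rceil$ now gives the upper bound.

For the lower bound, choose an absolute constant $C_0\ge1$ such that $\log(2D_{j+1})\le C_0\Lambda$ whenever $j\le x$. Take $j=\lfloor x/C_0\rfloor$. If $j\ge1$, then (4.1) applies and $\log D_j\asymp\Lambda$.

If $j=0$, then $\Lambda\asymp L$. For large $N$ this forces $\log m\asymp L$. Apply (4.1) with $j=1$ and $\min\{m,\lfloor N^{1/3}\rfloor\}$ objectives, and use the monotonicity of $Z^*$ in $m$. $\square$

To reach the leading constant we use objectives of several different scales.

**Example 3.** Assume the hypotheses of Theorem 4. Put $h=\Phi_M$, $j=\lceil h/\ell\rceil$ and
$$c_i=(h-i\ell)/M>0,\qquad i=0,\dots,j-1.$$
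By (3.1), $\sum_ic_i=L-h$. By (3.2), $j=O(\sqrt L)$, so $j\le m$ for large $N$. Form $j$ blocks of $\lfloor m/j\rfloor$ objectives. An objective in block $i$ equals $-c_i$ with probability $e^{-c_i}/m$, and $0$ otherwise. Any remaining objectives are zero.

Call a vector *special* if it has exactly one nonzero coordinate in each block. Since $\lfloor m/j\rfloor\ge m/(2j)$ and $(1-1/m)^{m-1}\ge1/e$, a candidate is special with probability at least $e^{h-L-1}(2j)^{-j}$.

Fix a special vector $y$, and suppose that a candidate $Y$ equals or $\epsilon$-dominates it. The probability that $Y$ shares all nonzero coordinates of $y$ is $e^{h-L-j\ell}\le1/N$. Otherwise, let $i$ be the first block in which $Y$ vanishes at the nonzero coordinate of $y$. Then $Y$ shares the first $i$ nonzero coordinates of $y$, an event of probability $\exp(-i\ell-\sum_{s<i}c_s)$. Also $\Delta(Y,y)\ge c_i$. By (2.1), the other coordinates of $Y$ contribute an amount
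$$\Sigma\ge Mc_i+\sum_{s\ge i}c_s$$
to $-S(Y)$.

These other coordinates are independent of the shared ones, and $\mathbb Ee^{\Sigma}\le(1+1/m)^m\le e$. By Markov's inequality, the case with index $i$ has probability at most
$$e\cdot\exp\big(-i\ell-Mc_i-(L-h)\big)=e/N.$$
The total probability is therefore at most $4j/N$. For large $N$,
$$\mathbb EZ_N\ge e^{h-1}(2j)^{-j}(1-4j/N)^{N-1}\ge\exp\big(h-1-j\log(2j)-8j\big).$$
Since $j=O(h/\ell)$ and $\log(2j)=o(\ell)$, the exponent is $(1-o(1))h$.

This example, Theorem 4 and (3.2) give the last result.

**Theorem 7.** *Fix $\epsilon$, and let $N\to\infty$ with $m\le N$ and $\log m/\log\log N\to\infty$. Then*
$$(1-o(1))\Phi_M\le\log Z^*(N,m)\le(1+o(1))\Phi_{\lceil M\rceil}.$$
*If $1/\epsilon$ is an integer, the two bounds coincide and*
$$\log Z^*(N,m)\sim\min_{j=1,2,\dots}\frac{M\log N+\binom j2\log m}{M+j}.$$
*If in addition $\log m=o(\log N)$, then $\log Z^*(N,m)\sim\sqrt{2M\log N\log m}$.*

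For example, take $\epsilon=1/2$ and $m=\lfloor N^\beta\rfloor$. The exponent of $N$ is $1/2$ for $1/2\le\beta\le1$, then $(1+\beta)/3$ for $1/5\le\beta\le1/2$, then $(1+3\beta)/4$ for $1/9\le\beta\le1/5$. It has infinitely many linear pieces as $\beta$ tends to zero.

## 5 Conclusion

We have determined how strongly $\epsilon$-dominance reduces a random set of candidates with independent objectives. Pareto dominance can retain almost every candidate with $O(\log N)$ objectives. For fixed $\epsilon$, the expected number of distinct $\epsilon$-properly Pareto optimal vectors is $N^{o(1)}$ whenever $m=N^{o(1)}$. Its worst case over all $m$ has order $N^{1-1/\lceil1/\epsilon\rceil}$. This proves, in the classical random model, the reduction that motivates the algorithm of Wu and Yang.

The results concern independent samples, and they do not bound the number of boxes that branch and bound generates on a given deterministic problem. Extending them to adaptively generated candidates remains open. So does the leading constant in Theorem 7 when $1/\epsilon$ is not an integer.
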